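# The Cost of Ordering a List in the Position-Based Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the position-based model (PBM) with known examination probabilities $\kappa_1\ge\dots\ge\kappa_L$, a learner has to select the best $L$ of $K$ items and put them in order. The asymptotic lower bound of Lagrée, Vernade and Cappé charges nothing for the second task, while their upper bounds charge powers of $1/\kappa_L$. We show that its cost is governed by the logarithms of the ratios $\kappa_m/\kappa_{m+1}$. We first find the exact leading term of the optimal regret at every instance when the examination profile may vary with the horizon. We then determine, up to universal constants, the minimax regret over instances with gaps at least $\Delta\le 1/(4K)$, for every $K$, every $L$, every profile and every horizon $T\ge K/(\kappa_1\Delta^2)$. Each lower bound is matched by an algorithm.

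## 1 Introduction

Users pay less attention to the bottom of a list than to its top. A good item that is wrongly placed low therefore costs clicks quickly, while the evidence needed to correct the mistake arrives slowly. In the PBM, an item of attractiveness $\theta_k$ shown in position $l$ is clicked with probability $\kappa_l\theta_k$, and the ratio between these two speeds is a ratio of examination probabilities.

Lagrée, Vernade and Cappé [8] studied this model with known $\kappa$. Their lower bound has one term for each item outside the optimal list and none for the order within it, as in the weighted Cascade model [3]. Their upper bounds look quite different. The bound for PBM-UCB has a $\log T$ term for ordering, which they attribute to the analysis, multiplied by $\kappa_L^{-2}$. The analysis of PBM-PIE removes this term but has an additive constant of order at least $K/(\kappa_L\Delta)^2$, where $\Delta$ is the smallest gap. For geometrically decaying attention, both bounds are exponential in $L$.

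Much subsequent work has dealt with unknown $\kappa$ [5, 7, 10], where the guarantees pay $\log T$ for ordering. With observed examinations, Yasuda, Nakamura and Nguyen [13] obtain an asymptotic constant with no ordering term, and a finite-time bound that still contains $1/\kappa_L$. To our knowledge, no matching bounds on the cost of ordering with known $\kappa$ have been given.

The closest phenomenon was found by Degenne, Garcelon and Perchet [4]. In an ordinary bandit with free side observations arriving at rate $\epsilon$, they show that the regret is of order $\sum_k\log(1/\epsilon)/\Delta_k$, up to lower-order terms, where the $\Delta_k$ are the gaps. Low positions also provide free observations. In a list, however, these come at many rates, the learner's own mistakes determine which item gets which rate, and promoting one item deprives others of feedback.

We resolve the question in two forms.

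- **At each instance**, the optimal regret is, to first order, the value of an explicit linear program (Theorems 4 and 9). For fixed $\kappa$ it reduces to the bound of [8]. In general it can be larger by an arbitrary factor.
- **In the worst case** over gaps at least $\Delta$, the optimal regret is given by a closed formula, up to universal constants (Theorems 6 and 8). For instance, ordering $K$ items costs $\Theta(\Delta^{-1}\log^2K)$ when $\kappa_l=1/l$, and $\Theta(\Delta^{-1}K\log K)$ when $\kappa_l=2^{-l}$.

Section 2 fixes the notation. Section 3 contains the lower bounds, Section 4 the matching algorithms and Section 5 some examples. The longer proofs are in the appendices.

## 2 Setting and Parameter Estimation

There are $K\ge2$ items and $L\le K$ positions, with known $1\ge\kappa_1\ge\dots\ge\kappa_L>0$. We set $\kappa_l=0$ for $L<l\le K$ and complete each action $A(t)$ into a permutation. Item $k$ then has a position $r_k(t)$ and an *exposure* $x_k(t)=\kappa_{r_k(t)}$. Given the past and the action, items are clicked independently with probabilities $x_k(t)\theta_k$.

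The parameter $\theta\in(0,1)^K$ has distinct entries. In the analysis, items are labelled so that $\theta_1>\dots>\theta_K$, unless stated otherwise. The expected regret is
$$R_\theta(T)=\mathbb E_\theta\sum_{t\le T}\Delta_{A(t)},\qquad \Delta_{A(t)}=\sum_k(\kappa_k-x_k(t))\theta_k .$$
We write $\Theta_\Delta$ for the set of parameters, in any order, whose entries differ pairwise by at least $\Delta$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only.

**Regret decomposition.** For $1\le m<K$, put $w_m=\kappa_m-\kappa_{m+1}$ and $\mu_m=\min(m,K-m)$. The items wrongly inside and wrongly outside the first $m$ positions form the sets
$$I_m(t)=\{k>m:r_k(t)\le m\},\qquad O_m(t)=\{k\le m:r_k(t)>m\}.$$
They have the same size, which is at most $\mu_m$. Since $\kappa_r=\kappa_K+\sum_mw_m\mathbb 1\{r\le m\}$,
$$\Delta_{A(t)}=\sum_mw_m\Big(\sum_{k\in O_m(t)}\theta_k-\sum_{k\in I_m(t)}\theta_k\Big).\tag{1}$$
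For $p<k$, let $v_{k,p}$ be the optimal order with item $k$ moved up to position $p$. By (1), its gap is $\Delta_{k,p}=\sum_{m=p}^{k-1}w_m(\theta_m-\theta_k)\le\kappa_p$. We also define the excess and the deficit of exposure,
$$X_{k,l}=\sum_{t\le T}(x_k(t)-\kappa_l)_+\quad(l\le k),\qquad Y_{k,l}=\sum_{t\le T}(\kappa_l-x_k(t))_+\quad(l\ge k).$$

**Lemma 1.** *For $\theta\in\Theta_\Delta$,*
$$\Delta_{A(t)}\ge\sum_{k:\,r_k(t)<k}\Delta_{k,r_k(t)},\tag{2}$$
$$\Delta_{A(t)}\ge\Delta\sum_mw_m\sum_{k\in I_m(t)\cup O_m(t)}|k-m-\tfrac12|,\tag{3}$$
$$R_\theta(T)\ge\frac\Delta2\,\mathbb E_\theta\Big[\sum_{k}\sum_{l\le k}X_{k,l}+\sum_k\sum_{l\ge k}Y_{k,l}\Big].\tag{4}$$

*Proof.* In (1), pair each $k\in I_m(t)$ with a distinct $i\in O_m(t)$. Using $\theta_i\ge\theta_m$ gives (2), and using $\theta_i-\theta_k\ge(k-i)\Delta$ gives (3). Next,
$$\sum_{l\le k}(x_k(t)-\kappa_l)_+=\sum_{m<k}w_m(k-m)\mathbb 1\{k\in I_m(t)\},$$
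$$\sum_{l\ge k}(\kappa_l-x_k(t))_+=\sum_{m\ge k}w_m(m-k+1)\mathbb 1\{k\in O_m(t)\}.$$
Both integer factors are at most $2|k-m-\frac12|$, so (3) implies (4). ∎

**Estimation.** As in [8], $S_k(t)$ counts the clicks on item $k$ before round $t$, and $\tilde N_k(t)=\sum_{s<t}x_k(s)$. Let $M_k(t)=S_k(t)-\theta_k\tilde N_k(t)$. A Bernoulli variable $Z$ of mean $p$ satisfies $\mathbb Ee^{s(Z-p)}\le e^{p(e^s-1-s)}\le e^{ps^2}$ for $|s|\le1$. Hence
$$\exp\big(sM_k(t)-s^2\tilde N_k(t)\big)\text{ is a supermartingale for }|s|\le1.\tag{5}$$

Let $d$ be the Bernoulli Kullback–Leibler divergence and $h(u,v)=v-u-u\log(v/u)$ the Poisson one. For $0<u<v<1$ and $0\le x\le1$,
$$x\,h(u,v)\le d(xu,xv)=x\int_u^v\frac{z-u}{z(1-xz)}\,dz\le\frac{x\,h(u,v)}{1-xv}.\tag{6}$$

## 3 Lower Bounds on the Regret

### 3.1 Existing results for the PBM

For fixed $\kappa$, Theorem 6 of [8] states that an algorithm with regret $T^{o(1)}$ at every instance satisfies
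$$\liminf_{T\to\infty}\frac{R_\theta(T)}{\log T}\ge\sum_{k>L}\min_{p\le L}\frac{\Delta_{k,p}}{d(\kappa_p\theta_k,\kappa_p\theta_L)}.\tag{7}$$
Following Graves and Lai [6], the proof constrains the information available at time $T$. By then the items $k\le L$ have received linear exposure for free, so they do not appear. As observed in [4] for side observations, one must also constrain the information available at earlier times.

### 3.2 Lower bound step by step

**Step 1: The loss in a single round.** Let $\theta$ and $\lambda$ differ only in coordinate $k$. By the chain rule, the divergence between the laws of the first $t$ rounds is $\mathrm{KL}_t=\sum_{s\le t}\mathbb E_\theta\,d(x_k(s)\theta_k,x_k(s)\lambda_k)$.

**Lemma 2.** *For any algorithm, any $0\le\alpha\le\beta$ and any $t\ge0$,*
$$\mathbb E_\theta(x_k(t+1)-\alpha)_++\mathbb E_\lambda(\beta-x_k(t+1))_+\ge\tfrac12(\beta-\alpha)e^{-\mathrm{KL}_t}.\tag{8}$$
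*If moreover $d(x\theta_k,x\lambda_k)\le bx$ for all $x\in[0,1]$, with $b>0$, then for every $\rho\in(0,1]$,*
$$\mathbb E_\theta\sum_{t\le T}(x_k(t)-\alpha)_++\rho\,\mathbb E_\lambda\sum_{t\le T}(\beta-x_k(t))_+\ge\frac1b\log\Big(1+\frac{\rho(\beta-\alpha)}{2(\alpha+1/(bT))}\Big).\tag{9}$$

*Proof.* As in [2], we use in each round the Bretagnolle–Huber inequality $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ [12, Theorem 14.2]. Taking $E=\{x_k(t+1)>z\}$ and integrating over $z\in(\alpha,\beta)$ gives (8).

Let $V_t$ be the left side of (9) with the sums stopped at $t$. Then $\mathrm{KL}_t\le b(\alpha t+V_t)$, so (8) yields
$$e^{bV_{t+1}}-e^{bV_t}\ge be^{bV_t}(V_{t+1}-V_t)\ge\tfrac12b\rho(\beta-\alpha)e^{-b\alpha t}.$$
Sum over $0\le t<T$ and use $\sum_{t<T}e^{-b\alpha t}\ge T/(1+b\alpha T)$. ∎

**Step 2: Variational form.** Fix $K$ and $L$, and consider any sequence of problems $(\kappa,T)$ along which
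$$\Lambda:=\log(\tilde\kappa_1/\tilde\kappa_K)\to\infty,\qquad\text{where }\tilde\kappa_l=\kappa_l+1/T .$$
The symbols $o(\cdot)$ and $O(\cdot)$ refer to this sequence and may depend on $K$ and $\theta$. Algorithms may depend on $(\kappa,T)$.

**Definition 3.** An algorithm is *uniformly efficient* if $R_\theta(T)\le e^{o(\Lambda)}$ for every $\theta$ with distinct entries.

For fixed $\kappa$ and $L<K$, we have $\Lambda\sim\log T$ and this is the usual notion. For $k\ge2$, let $L_k=\min(k-1,L)$ and
$$f_k(\theta)=\min_{c\succeq0}\ \sum_{p\le L_k}c_p\Delta_{k,p}\quad\text{s.t.}\quad\sum_{p\le m}c_p\,d(\kappa_p\theta_k,\kappa_p\theta_l)\ge\log\frac{\tilde\kappa_l}{\tilde\kappa_{m+1}}\quad(1\le l\le m\le L_k).\tag{10}$$
Put $f(\theta)=\sum_{k\ge2}f_k(\theta)$.

**Theorem 4.** *Every uniformly efficient algorithm satisfies $R_\theta(T)\ge f(\theta)-o(\Lambda)$ at every $\theta$ with distinct entries.*

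The proof is in Appendix A. The constraint $(l,m)$ expresses a deadline. Until time $1/\tilde\kappa_{m+1}$, the positions after $m$ provide almost no information. If item $k$ actually belongs in position $l$, overlooking it for that long costs about $\tilde\kappa_l/\tilde\kappa_{m+1}$. The first $m$ positions must therefore rule out this possibility.

For fixed $\kappa$ and $L<K$, only the constraints with $m=L$ have an unbounded right side, and the one with $l=L$ dominates to first order. Thus $f(\theta)/\log T$ tends to the constant in (7).

**Step 3: Solving the program.** Define
$$H(\theta)=\sum_{1\le m<k\le K}(\theta_m-\theta_{m+1})\max_{l\le m}\frac{\log(\tilde\kappa_l/\tilde\kappa_{m+1})}{h(\theta_k,\theta_l)}.$$

**Corollary 5.** *One has $(1-\kappa_1\theta_1)H(\theta)-O(\sqrt\Lambda)\le f(\theta)\le H(\theta)$. In particular $f(\theta)=\Theta(\Lambda)$, and $f(\theta)\sim H(\theta)$ in the rare-click limit $\kappa_1\to0$.*

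### 3.3 Minimax lower bound for the PBM

Theorem 4 keeps $K$ fixed and needs a large overall drop in attention. The next result needs neither. Given $T$ and $\Delta$, put
$$\zeta=\frac1{T\Delta^2},\qquad\bar\kappa_l=\kappa_l+\zeta,\qquad a_m=\log\frac{\bar\kappa_m}{\bar\kappa_{m+1}},\qquad D=\log\frac{\bar\kappa_1}{\bar\kappa_{\lceil K/2\rceil}},$$
and
$$F=\sum_{m=1}^{K-1}a_m\log\big(2\min(m,K-m)\big)+D\min(D,\log K).\tag{11}$$

**Theorem 6.** *Let $K,L,\kappa,T$ be arbitrary and $0<\Delta\le1/(4K)$. For every algorithm, even one that knows $T$ and $\Delta$, there is $\theta\in\Theta_\Delta\cap[\frac14,\frac34]^K$ with $R_\theta(T)\gtrsim F/\Delta$.*

The proof, in Appendix B, constructs a prior under which a single item can be moved between any two ranks. All positions and all distances then contribute to the same Bayes regret. Accumulating logarithms over scales of gaps goes back to Lai [9].

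The first term of (11) charges each drop $a_m$ once for every dyadic distance at which there are items on both sides of it. The second term reflects the risk that the best item is hidden far down the list. It has no counterpart at the bottom of the list.

## 4 Algorithms

**PBM-MATCH.** The first algorithm uses an index in the style of Lai [9] and MOSS [1], with a separate clock $t\kappa_m$ for each position. Let $\nu_k(t)=1+\tilde N_k(t)$, $\hat\theta_k(t)=(1+S_k(t))/\nu_k(t)$ and
$$U_k(t,x)=\min\Big\{1,\ \hat\theta_k(t)+4\sqrt{\frac{\log_+(tx/\nu_k(t))}{\nu_k(t)}}\Big\},\qquad\log_+z=\log\max(z,1).$$
At round $t$, PBM-MATCH plays a permutation $r$ that maximizes
$$\sum_mw_m\sum_{k:\,r_k\le m}U_k(t,\kappa_m).$$
This is a maximum-weight matching of items to positions, so it takes polynomial time. Neither $T$ nor $\Delta$ is used. The two properties of the index that we need are proved in Appendix C.

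**Proposition 7.** *Fix an item $k$ and $y\in(0,1]$.*

*(i) For all $t\ge1$ and $x>0$, $\ \mathbb P(U_k(t,x)\le\theta_k-y)\lesssim(txy^2)^{-2}$.*

*(ii) There is a random variable $W_k\ge0$ with $\mathbb P(W_k>z)\le e^{-z}$ such that, for all $t$ and $x$,*
$$U_k(t,x)\ge\theta_k+y\ \Longrightarrow\ \nu_k(t)y^2\le16(W_k+1)+64\log_+(tx/\nu_k(t)).$$

**Theorem 8.** *For every $\Delta>0$, every $\theta\in\Theta_\Delta$ and every $T\ge K/(\kappa_1\Delta^2)$, PBM-MATCH satisfies $R_\theta(T)\lesssim F/\Delta$. Consequently, for these horizons and $\Delta\le1/(4K)$,*
$$\inf_{\rm algorithms}\ \sup_{\theta\in\Theta_\Delta}R_\theta(T)\asymp\frac F\Delta .$$

The proof is in Appendix D. Its main difficulty is that an item may lose its free observations when other items are promoted. We charge such losses to the regret itself through (4), in the manner of self-bounding analyses [14].

**PBM-PLAN.** The second algorithm adapts to (10) the estimate, plan and recover scheme of Lattimore and Szepesvári [11]. It knows $T$ and stops after $T$ rounds. Let $\epsilon=\Lambda^{-1/8}$. The *estimate* of an item from a block of rounds is its number of clicks divided by its exposure in that block.

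1. Show each item in first position for $\lceil\sqrt\Lambda/\kappa_1\rceil$ rounds, giving estimates $\tilde\theta_k$. Rename the items so that $\tilde\theta$ is nonincreasing. Raise an alarm if $\tilde\theta_1>1$ or if two estimates differ by less than $6\epsilon$.
2. For each $k\ge2$, solve (10) with the costs computed from $\tilde\theta$ and the divergences replaced by $d(\kappa_p(\tilde\theta_k+2\epsilon),\kappa_p(\tilde\theta_l-3\epsilon))$. Choose a solution with $c_{k,p}\le2\Lambda/(\epsilon^2\kappa_p)$.
3. For $m=1,\dots,L$, run *phase $m$*. For each $k>m$, play $v_{k,m}$ for $\lceil c_{k,m}+\sqrt\Lambda/\kappa_m\rceil$ rounds and test item $k$. Then play $(1,\dots,L)$ for $\lceil\Lambda^2/\kappa_m\rceil$ rounds and test items $1,\dots,m$.
4. For $i=1,2,\dots$, play $(1,\dots,L)$ for $\lceil2^i\Lambda^2/\kappa_L\rceil$ rounds and test items $1,\dots,L$.

A test of item $k$ raises an alarm if its estimate from the block just played differs from $\tilde\theta_k$ by more than $2\epsilon$. After any alarm, PBM-MATCH is run from scratch for all remaining rounds.

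**Theorem 9.** *Along every sequence with $\Lambda\to\infty$, PBM-PLAN satisfies $R_\theta(T)\le f(\theta)+o(\Lambda)$ at every $\theta$ with distinct entries. Theorem 4 is therefore tight.*

The proof is in Appendix E.

## 5 Examples

**Two items.** Let $K=L=2$, $\kappa=(1,\varepsilon)$, $\theta=(\frac23,\frac13)$ and $T\ge1/\varepsilon$. By Theorems 4 and 9, the optimal regret is $(1+o(1))\log_2(1/\varepsilon)$ as $\varepsilon\to0$.

On this problem, PBM-PIE shows each item once in each position and then sorts by $S_k/\tilde N_k$. With probability at least $1/27$, the initialization gives a click to item 2 and none to item 1. Item 1 then stays second until its first click, which takes $3/(2\varepsilon)$ rounds on average. The regret of PBM-PIE as $T\to\infty$ is thus at least $(1-\varepsilon)/(54\varepsilon)$. A sharper analysis of PBM-PIE could not remove its polynomial dependence on $1/\kappa_L$.

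**Ordering can dominate selection.** Let $K=3$, $L=2$ and $\kappa=(1,T^{-1/2})$. Then
$$f_2(\theta)\sim\frac{\theta_1-\theta_2}{2\,d(\theta_2,\theta_1)}\log T .$$
This coefficient is unbounded as $\theta_2\uparrow\theta_1$, while the right side of (7) stays bounded. Hence (7) cannot be attained uniformly in $\kappa$, even up to a constant factor.

**Long lists.** Let $K=L\ge4$, $\Delta\le1/(4K)$ and $T\ge K/(\kappa_K\Delta^2)$, so that $a_m\asymp\log(\kappa_m/\kappa_{m+1})$. For $\varepsilon\le\frac12$, formula (11) gives the following rates.

| Profile | $\Delta\,\times$ minimax regret, up to constants |
|---|---|
| $\kappa_l=1/\log_2(1+l)$ | $\log K$ |
| $\kappa_l=1/l$ | $\log^2K$ |
| $\kappa_l=2^{-l}$ | $K\log K$ |
| $(1,\dots,1,\varepsilon)$ | $\log(1/\varepsilon)$ |
| $(1,\varepsilon,\dots,\varepsilon)$ | $\log(1/\varepsilon)\cdot\log\min(1/\varepsilon,K)$ |
| first half $1$, second half $\varepsilon$ | $\log(1/\varepsilon)\cdot\log K$ |

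## Conclusion

The dependence on $1/\kappa_L$ in the guarantees of [8] can be reduced from polynomial to logarithmic, and Theorems 4 and 6 give the limit of this improvement. Two questions remain. Theorem 8 does not cover horizons shorter than $K/(\kappa_1\Delta^2)$. We also do not know whether a single algorithm, unaware of the horizon, can attain both the minimax rate and the exact constant.

## A Proofs of Corollary 5 and Theorem 4

### A.1 Proof of Corollary 5

The objective of (10) equals
$$\sum_{m<k}(\theta_m-\theta_{m+1})\sum_{p\le\min(m,L)}c_p(\kappa_p-\kappa_{m+1}).\tag{12}$$
Let $n_k(m)$ be the maximum in the definition of $H$, with $n_k(0)=0$. It is nondecreasing in $m$. By (6), the choice $c_p=(n_k(p)-n_k(p-1))/\kappa_p$ is feasible. It makes the inner sum in (12) at most $n_k(m)$, so $f\le H=O(\Lambda)$.

Conversely, let $c$ be feasible and fix $m<k$. Let $m'$ be the last $p\le m$ with $\tilde\kappa_p\ge e^{\sqrt\Lambda}\tilde\kappa_{m+1}$, or $0$ if there is none. Then $m'\le L_k$ and $\tilde\kappa_{m'+1}<e^{\sqrt\Lambda}\tilde\kappa_{m+1}$. For every $l\le m$,
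$$\sum_{p\le m'}c_p\kappa_p\ge(1-\kappa_1\theta_1)\,\frac{\log(\tilde\kappa_l/\tilde\kappa_{m+1})-\sqrt\Lambda}{h(\theta_k,\theta_l)}.$$
For $l\le m'$ this follows from (6) and the constraint $(l,m')$. For $l>m'$ the right side is negative.

Since $\kappa_{m+1}\le e^{-\sqrt\Lambda}\kappa_p$ for $p\le m'$, the inner sum in (12) is at least $(1-\kappa_1\theta_1)n_k(m)-O(\sqrt\Lambda)$. This proves the lower bound on $f$. Finally, the term $(m,k)=(K-1,K)$ with $l=1$ shows that $H=\Omega(\Lambda)$. ∎

### A.2 Proof of Theorem 4

Fix $k\ge2$ and $\eta>0$. Let $c_p$ be the expected number of rounds that item $k$ spends in position $p$ under $\theta$.

Take $l\le m\le L_k$. By (6), we can choose $v\in(\theta_l,\theta_{l-1})$, with $\theta_0=1$, such that $d(x\theta_k,xv)\le(1+\eta)d(x\theta_k,x\theta_l)$ for all $x\in[0,1]$. Let $\lambda$ be $\theta$ with $\theta_k$ replaced by $v$. Under $\lambda$, item $k$ has rank $l$.

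Sum (8), with $\alpha=\kappa_{m+1}$ and $\beta=\kappa_l$, over the first $\tau=\lceil1/\tilde\kappa_{m+1}\rceil\le T$ rounds. By (4) and uniform efficiency at both $\theta$ and $\lambda$, the left side is at most $e^{o(\Lambda)}$. The right side is at least $\frac12(\tilde\kappa_l/\tilde\kappa_{m+1}-1)e^{-\mathrm{KL}_\tau}$. Hence
$$\mathrm{KL}_\tau\ge\log(\tilde\kappa_l/\tilde\kappa_{m+1})-o(\Lambda).$$
The positions after $m$ contribute $O(\tau\kappa_{m+1})=O(1)$ to $\mathrm{KL}_\tau$, by (6). Therefore
$$(1+\eta)\sum_{p\le m}c_p\,d(\kappa_p\theta_k,\kappa_p\theta_l)\ge\log(\tilde\kappa_l/\tilde\kappa_{m+1})-o(\Lambda).$$
So $(1+\eta)c$ becomes feasible for (10) once $o(\Lambda)/\kappa_1$ is added to its first coordinate. This addition costs $o(\Lambda)$, because $\Delta_{k,1}\le\kappa_1$.

Summing over $k$ and using (2) gives $(1+\eta)R_\theta(T)\ge f(\theta)-o(\Lambda)$. As $f(\theta)=O(\Lambda)$ and $\eta$ is arbitrary, the theorem follows. ∎

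## B Proof of Theorem 6

### B.1 The prior

Draw spacings $\sigma_0,\dots,\sigma_K$ independently and uniformly from $\{1,2\}$. Assign the values
$$z_r=\tfrac34-\Delta(\sigma_0+\dots+\sigma_{r-1}),\qquad r=1,\dots,K,$$
to the items by an independent uniform permutation. The resulting parameter lies in $\Theta_\Delta\cap[\frac14,\frac34]^K$.

Let $\bar R$ be the Bayes regret. Let $\bar X_{k,l}$ and $\bar Y_{k,l}$ be the overall expectations of the excess and deficit of the item of *rank* $k$. By (4), $\bar R\ge\frac\Delta2(\sum\bar X_{k,l}+\sum\bar Y_{k,l})$.

Fix ranks $i<k$. The event $\{\sigma_{i-1}=2,\ \sigma_{k-1}=\sigma_k=1\}$ has probability $1/8$. On this event, raise the value of the item of rank $k$ to $z_i+\Delta$ and leave the other values unchanged. That item now has rank $i$, and the new configuration has spacings
$$(\sigma_0,\dots,\sigma_{i-2},\,1,1,\,\sigma_i,\dots,\sigma_{k-2},\,2,\,\sigma_{k+1},\dots,\sigma_K).$$
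This defines an injective map between equally likely configurations.

The value has moved by at most $2(k-i)\Delta$. Since $d(p,q)\le(p-q)^2/(q(1-q))$, Lemma 2 applies with $b=22(k-i)^2\Delta^2$, and $1/(bT)\le\zeta$. Take $\beta=\kappa_l$ and $\alpha=\kappa_{l'}$ in (9), average over the event, and use $\log(1+z/2)\ge\frac12\log(1+z)$. For all $i\le l<l'\le k$ and $\rho\in(0,1]$, we obtain
$$\bar X_{k,l'}+\rho\bar Y_{i,l}\ge\frac{\log\big(1+\rho(\bar\kappa_l/\bar\kappa_{l'}-1)\big)}{352\,(k-i)^2\Delta^2}.\tag{13}$$

### B.2 The first term of $F$

Apply (13) with $\rho=1$ and $(i,l,l',k)=(l-n+1,\ l,\ l+n,\ l+2n-1)$, for all $n\ge1$ and all $l$ that keep these ranks in $\{1,\dots,K\}$. No $\bar X$ or $\bar Y$ is used twice.

The numerator in (13) is $a_l+\dots+a_{l+n-1}$, and $k-i\le3n$. If $2n-1\le\mu_m$, then $a_m$ occurs for $n$ admissible values of $l$. Thus
$$\Delta\bar R\gtrsim\sum_ma_m\sum_{n\le(\mu_m+1)/2}\frac1n\gtrsim\sum_ma_m\log(2\mu_m).\tag{14}$$

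### B.3 The second term of $F$

Apply (13) with $i=l=1$, $2\le l'\le\lceil K/2\rceil$, $l'\le k\le2l'-1$ and $\rho=l'^{-3}$. No $\bar X$ is used twice, and the total weight on $\bar Y_{1,1}$ is at most $\sum_{l'\ge2}l'^{-2}\le1$. Since $1+\rho(z-1)\ge\max(1,\rho z)$ for $z\ge1$,
$$\Delta\bar R\gtrsim\sum_{l=2}^{\lceil K/2\rceil}\frac1l\Big(\log\frac{\bar\kappa_1}{\bar\kappa_l}-3\log l\Big)_+.\tag{15}$$

Let $D_0=\min(D,\log K)$. If $D_0\le48$, then (14) gives $\Delta\bar R\gtrsim D\gtrsim DD_0$. Otherwise put $l_0=\lceil e^{D_0/24}\rceil$ and $l_1=\lfloor e^{D_0/12}\rfloor$, so that $2\le l_0\le l_1\le K/2$. There are two cases.

- If $\log(\bar\kappa_1/\bar\kappa_{l_0})\le D/2$, the $a_m$ with $l_0\le m<\lceil K/2\rceil$ sum to at least $D/2$. Each has $\log(2\mu_m)\ge D_0/24$, so (14) gives $\Delta\bar R\gtrsim DD_0$.
- Otherwise, the bracket in (15) is at least $D/2-D_0/4\ge D/4$ for $l_0\le l\le l_1$. Also $\sum_{l=l_0}^{l_1}1/l\ge D_0/24-\log2\ge D_0/48$. So (15) gives $\Delta\bar R\gtrsim DD_0$.

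Together with (14), this proves $\bar R\gtrsim F/\Delta$. ∎

## C Proof of Proposition 7

We drop the arguments $k$ and $t$. Note that $M\le(\hat\theta-\theta)\nu\le M+1$.

(i) Suppose that $U\le\theta-y$ and $2^i\le\nu<2^{i+1}$, with $i\ge0$. Then
$$\theta-\hat\theta\ge z_i:=y+4\sqrt{2^{-i-1}\log_+(tx/2^{i+1})}.$$
This forces $z_i\le1$ and $-M\ge z_i\nu$. With $s=-z_i/2$,
$$sM-s^2\tilde N\ge z_i^2\nu/4\ge2^{i-2}y^2+2\log_+(tx/2^{i+1}).$$
By (5) and Markov's inequality, this has probability at most $(2^{i+1}/(tx))^2\exp(-2^{i-2}y^2)$. The sum over $i\ge0$ is $\lesssim(txy^2)^{-2}$.

(ii) Let $W_k=\sup_t\big(sM_k(t)-s^2\tilde N_k(t)\big)$ with $s=y/4$. Its tail bound follows from (5) and Ville's maximal inequality. If $U\ge\theta+y$, then either the bonus or $\hat\theta-\theta$ is at least $y/2$. In the first case $\nu y^2\le64\log_+(tx/\nu)$. In the second case $M\ge y\nu/2-1$, so $W_k\ge\nu y^2/16-1$. ∎

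## D Regret analysis for PBM-MATCH (Theorem 8)

### D.1 Decomposition over scales

Put $\xi_{k,m}=U_k(t,\kappa_m)-\theta_k$ for $k\in I_m(t)$, and $\xi_{k,m}=\theta_k-U_k(t,\kappa_m)$ for $k\in O_m(t)$. The played permutation scores at least as much as the optimal one, so (1) gives $\Delta_{A(t)}\le\sum_mw_m\sum_k\xi_{k,m}$. Doubling this inequality and subtracting (3),
$$\Delta_{A(t)}\le\sum_mw_m\sum_{k\in I_m(t)\cup O_m(t)}\big(2\xi_{k,m}-\Delta|k-m-\tfrac12|\big).$$

From now on $j$ ranges over $\{1,2,4,\dots\}$, and $y_j=j\Delta/4$. For a positive summand, take the least $j$ with $j\Delta\ge2\xi_{k,m}$. Then the summand is at most $j\Delta$, while $|k-m-\frac12|<j$ and $y_j\le\xi_{k,m}\le1$. Therefore
$$R_\theta(T)\le\sum_{j:\,y_j\le1}j\Delta\,(P_j+Q_j),\tag{16}$$
where
$$P_j=\mathbb E\sum_{t\le T}\sum_mw_m\,\#\{k\in O_m(t):k>m-j,\ U_k(t,\kappa_m)\le\theta_k-y_j\},$$
$$Q_j=\mathbb E\sum_{t\le T}\sum_mw_m\,\#\{k\in I_m(t):k\le m+j,\ U_k(t,\kappa_m)\ge\theta_k+y_j\}.$$

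Until Section D.4, fix $j$ and write $y=y_j$. The following quantities depend on $j$:
$$\kappa_l'=\kappa_l+\frac\zeta{j^2},\quad x_k'(t)=x_k(t)+\frac\zeta{j^2},\quad a_m'=\log\frac{\kappa_m'}{\kappa_{m+1}'},\quad\omega_m=\min\Big(1,\sqrt{\frac{K-m}j}\Big).$$
Note that $T\zeta/j^2=1/(16y^2)$.

Call $j$ *intermediate* if $e^{4D}\le j\le K/8$. Set $q=\lceil\sqrt j\,\rceil$ in that case, and $q=1$ otherwise. The indices $m<q$ will be treated separately.

The assumption on $T$ reads $\kappa_1\ge K\zeta$. For intermediate $j$, it gives $\bar\kappa_{\lceil K/2\rceil}=e^{-D}\bar\kappa_1\ge K^{3/4}\zeta\ge2\zeta$. Hence $\kappa_l\ge\bar\kappa_l/2$ for $l\le\lceil K/2\rceil$, and $\gamma:=\kappa_{\lceil K/2\rceil}$ satisfies
$$\frac{\kappa_1}\gamma\le2j^{1/4},\qquad\frac{\kappa_1-\gamma}\gamma\le2(e^D-1)\le2Dj^{1/4}.\tag{17}$$
Whether or not $j$ is intermediate, $\bar\kappa_q\ge K^{3/4}\zeta$.

### D.2 Controlling underestimated items

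Fix $m$ with $w_m>0$, and let $\mu=\min(j,\mu_m)$. By Proposition 7(i), the expected count in $P_j$ at round $t$ is $\lesssim\min\{\mu,\ j(t\kappa_my^2)^{-2}\}$. Comparing with an integral, its sum over $t\le T$ is
$$\lesssim\min\Big\{T\mu,\ \frac{\sqrt{\mu j}}{\kappa_my^2}\Big\}\lesssim\frac j{y^2}\cdot\frac{\sqrt{\mu/j}}{\kappa_m'}.$$
For $m\ge q$, use $w_m/\kappa_m'\le a_m'$ and $\sqrt{\mu/j}\le\omega_m$. For $m<q$, use $w_m/\kappa_m'\le2a_m$, $\sqrt{\mu/j}\le j^{-1/4}$ and $\sum_{m<q}a_m\le D$. This gives
$$P_j\lesssim\frac j{y^2}\Big(\sum_{m\ge q}a_m'\omega_m+Dj^{-1/4}\Big).\tag{18}$$

### D.3 Controlling overestimated items

For each item $k$, put
$$i_k=\min\Big(j,\Big\lfloor\frac{K-k}2\Big\rfloor\Big),\qquad\eta_k=\frac1{32}\Big(\frac{i_k+1}{j+1}\Big)^2,\qquad Y_k=Y_{k,k+i_k}.$$
For $p<k$, let $\tau_{k,p}$ be the last round $t\le T$ with $U_k(t,\kappa_p)\ge\theta_k+y$, and let $N_{k,p}=\nu_k(\tau_{k,p})+y^{-2}$. If there is no such round, set both to zero. In all cases $\sum_{t\le\tau_{k,p}}x_k'(t)\le N_{k,p}$.

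The index $U_k(t,x)$ is nondecreasing in $x$. So item $k$ contributes to $Q_j$ through the indices $p\le m<k$ only in rounds $t\le\tau_{k,p}$. In each such round it contributes at most
$$\big(\min(x_k(t),\kappa_p)-\kappa_k\big)_+\le(1-\kappa_k'/\kappa_p')\,x_k'(t).$$
Before taking expectations, its total contribution through these indices is therefore at most
$$(1-\kappa_k'/\kappa_p')\,N_{k,p}.\tag{19}$$

**Lemma 10.** *Let $B_{k,p}=Cy^{-2}\big(W_k+1+\log(1/\eta_k)+\log(\kappa_p'/\kappa_{k+i_k}')\big)$, where $C$ is a large universal constant. Either $N_{k,p}\le\eta_kY_k$, or*
$$N_{k,p}\le B_{k,p}\quad\text{and}\quad\tau_{k,p}\le\frac{2B_{k,p}}{\eta_k\kappa_{k+i_k}'}.$$

*Proof.* Write $N$ and $\tau$ for short, and suppose that $N>\eta_kY_k$. By the definition of the deficit,
$$\tau\kappa_{k+i_k}'\le\sum_{t\le\tau}x_k'(t)+Y_k\le2N/\eta_k.$$
It remains to show $N\le B_{k,p}$. This is clear if $\nu_k(\tau)\le y^{-2}$. Otherwise $\nu_k(\tau)\ge N/2$, and Proposition 7(ii) gives
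$$\frac{Ny^2}2\le16(W_k+1)+64\log\frac{4\kappa_p'}{\eta_k\kappa_{k+i_k}'}.\qquad∎$$

**Indices $m\ge q$.** For $k>q$, take $p=\max(k-j,q)$. By (19) and Lemma 10, item $k$ contributes at most $\eta_k\mathbb EY_k$ plus
$$(1-\kappa_k'/\kappa_p')\,\mathbb EB_{k,p}\lesssim\frac1{y^2}\Big[\big(1+\log(1/\eta_k)\big)\sum_{m=p}^{k-1}a_m'+\sum_{m=k}^{k+i_k-1}a_m'\Big].$$
We sum over $k$ and collect the coefficient of $a_m'$. Only $m\ge q$ occurs. Let $n=\min(j,K-m)$.

- In the first sum, $a_m'$ occurs for at most $n$ items. Moreover $1+\log(1/\eta_k)\lesssim\max\{1,\sqrt{j/(K-k+1)}\}$. The coefficient is thus $\lesssim\sum_{u\le n}\sqrt{j/u}\lesssim\sqrt{jn}=j\omega_m$.
- In the second sum, $k\le m<k+i_k$ implies $m-k<j$ and $m-k<K-m$. So $a_m'$ occurs at most $n\le j\omega_m$ times.

**Indices $m<q$.** Here $j$ is intermediate and only items $k\le2j$ occur. These have $i_k=j$, $\eta_k=1/32$ and $\kappa_{k+i_k}\ge\gamma$. Take $p=1$.

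An item in the first case of Lemma 10 contributes at most $\eta_kY_k$, by (19). The other items contribute only in rounds $t\le64\max_{2\le k\le2j}B_{k,1}/\gamma$. Since $|I_m(t)|\le m$, together they contribute at most $\sum_{m<q}mw_m\le\sqrt j(\kappa_1-\gamma)$ per round.

A union bound gives $\mathbb E\max_{k\le2j}W_k\le1+\log(2j)$. By (17), the expected contribution of these other items is
$$\lesssim y^{-2}Dj^{3/4}\log(2j)\lesssim y^{-2}Dj^{7/8}.$$

Combining the two ranges of $m$ with (18), and using $j^2\Delta/y^2=16/\Delta$, we obtain for a universal constant $C'$
$$j\Delta(P_j+Q_j)\le\frac{C'}\Delta\Big(\sum_{m\ge q}a_m'\omega_m+Dj^{-1/8}\Big)+2\Delta\sum_kj\eta_k\,\mathbb EY_{k,k+i_k}.\tag{20}$$

### D.4 Summing over scales

**The deficits.** Fix $k$ and let $n=\lfloor(K-k)/2\rfloor$. Recall that $Y_{k,l}$ is nonincreasing in $l$.

For $j\le n$, we have $i_k=j$, $\eta_k=1/32$ and $jY_{k,k+j}\le2\sum_{j/2<u\le j}Y_{k,k+u}$. For $j>n$, we have $i_k=n$ and $\sum_{j>n}j\eta_k\le(n+1)/16$, while $(n+1)Y_{k,k+n}\le\sum_{l\ge k}Y_{k,l}$. Hence
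$$\sum_jj\eta_kY_{k,k+i_k}\le\frac18\sum_{l\ge k}Y_{k,l}.$$
By (4), the last terms of (20) sum over $j$ to at most $R_\theta(T)/2$. They can be moved to the left side of (16).

**Replacing $a_m'$ by $a_m$.** The function $\varphi(u)=\log(e^u-\zeta+\zeta/j^2)$ is concave on $[\log\zeta,\infty)$ and maps $\log\bar\kappa_l$ to $\log\kappa_l'$. Among its chords with right endpoint $\log\bar\kappa_q$, the steepest starts at $\log\zeta$. That chord has slope
$$\frac{\log(1+j^2\kappa_q/\zeta)}{\log(1+\kappa_q/\zeta)}\le s_j:=1+\frac{3\log j}{\log K},$$
because $\bar\kappa_q\ge K^{3/4}\zeta$. Thus $\sum_{m=q}^na_m'\le s_j\sum_{m=q}^na_m$ for every $n<K$. Since $\omega_m$ is nonincreasing in $m$, summation by parts gives $\sum_{m\ge q}a_m'\omega_m\le s_j\sum_{m\ge q}a_m\omega_m$.

Writing $q_j$ for the value of $q$ at scale $j$, we have shown that
$$\Delta R_\theta(T)\lesssim D+\sum_ma_m\sum_{j:\,q_j\le m}s_j\min\Big(1,\sqrt{\frac{K-m}j}\Big).$$

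**Counting scales.** In the inner sum, the scales $j>K-m$ contribute $\lesssim1$ in total, since for them $s_j\le4+3\log_2(j/(K-m))$.

Each scale $j\le K-m$ contributes at most $4$, and there are $\lesssim\log(2(K-m))$ of them. Those with $q_j\le m$ also satisfy $j\le m^2$, or $j<e^{4D}$, or $K/8<j\le K$. Their number is therefore also $\lesssim\log(2m)+D$.

The inner sum is thus $\lesssim\log(2\mu_m)$ for $m\ge\lceil K/2\rceil$, and $\lesssim\log(2\mu_m)+\min(D,\log K)$ for $m<\lceil K/2\rceil$. As $\sum_{m<\lceil K/2\rceil}a_m=D\lesssim F$, we conclude that $R_\theta(T)\lesssim F/\Delta$. ∎

## E Regret analysis for PBM-PLAN (Theorem 9)

We take $\Lambda$ large throughout. By (6) and $h(u,v)\ge(v-u)^2/2$, every divergence in step 2 is at least $\kappa_p\epsilon^2/2$. The right sides in (10) are at most $\Lambda$. Truncating $c_{k,p}$ at $2\Lambda/(\epsilon^2\kappa_p)$ therefore preserves feasibility, and step 2 is well defined.

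It follows that phase $m$ has at most $\min\{T,O(\Lambda^2/\kappa_m)\}=O(\Lambda^2/\tilde\kappa_m)$ rounds. Likewise, block $i$ of step 4 has $O(2^i\Lambda^2/\tilde\kappa_L)$ rounds.

Given $\tilde\theta$, the schedule is deterministic until an alarm is raised. By (5), an estimate based on a fixed exposure $n$ errs by more than $\epsilon$ with probability at most
$$2e^{-n\epsilon^2/4}.\tag{21}$$
Let $G$ be the event that all estimates of step 1 are within $\epsilon$ of the truth. Then $\mathbb P(G^c)\le2Ke^{-\Lambda^{1/4}/4}$. Step 1 itself costs $O(\sqrt\Lambda)$.

**Regret after an alarm.** On $G$, step 1 raises no alarm, and a later test fails only if its estimate errs by more than $\epsilon$. Summing (21) over all tests shows that an alarm has probability $o(1)$.

Apply Theorem 8 with $\Delta$ equal to the smallest gap of $\theta$. Its condition holds because $T\kappa_1\ge e^\Lambda-1$, and $F=O(\Lambda)$ because $\sum_ma_m\le\Lambda$. The expected regret incurred after an alarm is therefore $o(1)\cdot O(\Lambda)$.

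**Regret before an alarm, on $G$.** The items are named in the correct order. The costs and divergences of step 2 are within a factor $1+o(1)$ of the true ones, uniformly in $\kappa$ by (6). Steps 3 and 4 thus cost at most
$$\sum_k\sum_{m\le L_k}\big(c_{k,m}+\sqrt\Lambda/\kappa_m+1\big)\Delta_{k,m}\le(1+o(1))f(\theta)+O(\sqrt\Lambda).$$

**Regret before an alarm, on $G^c$.** Condition on any $\tilde\theta$ that raises no alarm in step 1, and name the items as the algorithm does. Since $\Lambda^2\,\mathbb P(G^c)\to0$, it suffices to bound the conditional expected regret of steps 3 and 4 by $O(\Lambda^2)$.

Let $l$ be the first position at which $(1,\dots,L)$ differs from the optimal list, with $l=L+1$ if there is none. Every list in phase $m$ has gap at most $K\kappa_{\min(l,m)}$, so the phases $m\le l$ cost $O(\Lambda^2)$. If $l=L+1$, step 4 costs nothing and we are done. Otherwise some item $k>l$ has $\theta_k>\theta_l$, and there are two cases.

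*Case 1: $\theta_l<\tilde\theta_l-3\epsilon$.* By (21), item $l$ passes its test at the end of phase $l$ with probability at most $2e^{-\Lambda^{7/4}/4}$. It passes the test after block $i$ of step 4 with probability at most $2e^{-2^i\Lambda^{7/4}/4}$. Each phase costs $O(\Lambda^2e^\Lambda)$, and block $i$ costs $O(2^i\Lambda^2e^\Lambda)$. The expected regret after phase $l$ is therefore
$$O\Big(\Lambda^2e^\Lambda\sum_{i\ge0}2^ie^{-2^i\Lambda^{7/4}/4}\Big)=o(1).$$

*Case 2: $\theta_l\ge\tilde\theta_l-3\epsilon$.* Then $\theta_k>\tilde\theta_l-3\epsilon\ge\tilde\theta_k+3\epsilon$. Let $l\le m\le L_k$. By the Chernoff bound and the constraint $(l,m)$ of step 2, item $k$ passes its tests in phases $1,\dots,m$ with probability at most
$$\exp\Big(-\sum_{p\le m}c_{k,p}\,d\big(\kappa_p(\tilde\theta_k+2\epsilon),\kappa_p\theta_k\big)\Big)\le\frac{\tilde\kappa_{m+1}}{\tilde\kappa_l}.$$
For $m<L$, phase $m+1$ costs $O(\Lambda^2\kappa_l/\tilde\kappa_{m+1})$ if it is reached, hence $O(\Lambda^2)$ in expectation.

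If $k>L$, this covers all the remaining phases. The bound with $m=L$ then covers step 4, which has at most $T=1/\tilde\kappa_{L+1}$ rounds, each of gap at most $K\kappa_l$.

If $k\le L$, we have covered the phases up to $k$. Item $k$ is tested at the end of phase $k$ and after every block of step 4. Since $\theta_k>\tilde\theta_k+3\epsilon$, the argument of Case 1 applied to item $k$ bounds the remaining regret by $o(1)$.

Adding these contributions gives $R_\theta(T)\le f(\theta)+o(\Lambda)$. ∎
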